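# Load Balancing for Multi-Subspace Multi-Modal Diffusion Models: Routing, Global Convergence and Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

When data lie on a union of low-dimensional manifolds, the natural denoiser is a mixture of experts (MoE). Yang et al. (2026) studied gradient descent for such a network with known subspaces, nearly disjoint modes and a warm start, and left global convergence open. We prove a global guarantee that needs none of these conditions. Our network is an over-parameterized two-layer softmax MoE with affine experts, whose routing keys are training samples. Its biases are trained by load balancing, and its experts by stochastic gradient descent (SGD) on the denoising loss. Consider any mixture of $k$ sub-Gaussian modes in $\mathbb R^D$ with latent dimension at most $d$, where $d$ is large compared with $\log k$. We show that $\mathrm{poly}(D)\,(ek)^{O(1/\varepsilon^2)}$ experts, samples and steps bring the loss within $O(\varepsilon d)$ of the best $k$ affine experts under the best possible router. The modes may overlap, and may lie on unknown nonlinear manifolds. For Gaussian modes, the loss is therefore within $O(\varepsilon d)$ of the Bayes risk, and the router yields a generator with squared Wasserstein error $O(\varepsilon d)$. If the Gaussian modes are separated, even by their subspaces alone, the total score error becomes inverse-polynomially small in polynomial time. The main step shows that a balanced router pairs each input with a key that has almost the same quadratic statistics, although the two are almost orthogonal after centering.

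## 1 Introduction

Diffusion models are trained by simple gradient methods, and they learn high-dimensional distributions from moderate amounts of data. Smoothness alone cannot explain this, since it gives sample sizes exponential in the ambient dimension $D$ (Oko et al., 2023). Subspace models replace $D$ by the latent dimension $d$, but the dependence remains exponential (Chen et al., 2023; Wu and Cai, 2026).

Yang et al. (2026) proposed the MoLR-MoG model, a union of subspaces with a Gaussian mixture on each. Its score is a softmax mixture of affine experts, and they obtain a parametric estimation bound for this class. Their optimization analysis takes three things as given: the subspaces, the subspace of each sample, and an initial point near the truth. It also needs the overlap between modes to be small. Finding this structure is the nonconvex part of the problem. They list global convergence, unlabeled data and non-Gaussian manifolds as future work. We therefore ask:

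*Can gradient training find the subspaces and modes from unlabeled data, with no warm start and no separation, at a cost polynomial in the dimensions and the number of modes?*

*Does the guarantee survive when the manifolds are nonlinear and the modes are not Gaussian?*

We answer both questions positively at every fixed accuracy per latent coordinate. The mechanism is load balancing, which MoE systems already use to keep their experts equally busy.

### 1.1 Our Contribution

**Balanced Routing Preserves Second-Order Structure.** We consider a linear router whose keys are $M$ training samples and whose biases equalize the loads. After centering, an input and its key agree on any $k$ bounded quadratic forms of rank $d$, up to an error of order $\varepsilon d$ when $\log M\gtrsim\varepsilon^{-2}\log k$ (Theorem 4.1). Finding a key close to the input would require $M=e^{\Omega(d)}$.

**Global Convergence Without Separation.** One pass of SGD with load balancing comes within $O(\varepsilon d)$ of the global optimum over $k$ affine experts and all routing rules (Theorem 5.1). The modes only need to be sub-Gaussian. To our knowledge, this is the first global guarantee for gradient training of a denoiser that is polynomial in $k$, $d$ and $D$ and allows overlapping modes with unknown, unequal covariances.

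**Vanishing Error and Generation.** For MoLR-MoG data, the same algorithm reaches total error $\eta$ in time polynomial in $1/\eta$ if the modes are separated or have bounded rank (Theorem 5.4). With neither condition, the router gives a Gaussian mixture within squared Wasserstein distance $O(\varepsilon d)$ of the data (Theorem 5.5).

## 2 Related Work

**Estimation for Structured Data.** Wang et al. (2024b) relate score learning for centered low-rank Gaussians to subspace clustering. Gatmiry et al. (2024) learn identity-covariance mixtures in quasi-polynomial time. Chen et al. (2024) learn well-conditioned mixtures in time $D^{\mathrm{poly}(k/\varepsilon)}$. These two results are in total variation, which is stronger than our per-coordinate accuracy. Moment and filtering algorithms can approximate Gaussian components in Frobenius-type norms (Kothari et al., 2018; Diakonikolas et al., 2023), so we do not claim the first efficient estimator for Gaussian modes. Those algorithms rely on concentration of quadratic forms within a mode, which our assumption does not provide.

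**Optimization for Mixtures.** Exactly parameterized mixtures can have bad local optima of the likelihood (Jin et al., 2016). Shah et al. (2023) analyze gradient descent on the denoising loss for two spherical modes from a random start, and for many separated modes from a warm start. Over-parameterized gradient EM converges globally for a single Gaussian and for well-separated isotropic mixtures (Xu et al., 2024; Zhou et al., 2025). Tyurin (2026) treats the reverse Fisher divergence under a gap condition. Starting from many components placed at data points goes back at least to Dasgupta and Schulman (2007).

**Load Balancing.** Lewis et al. (2021) and Clark et al. (2022) formulate routing as an assignment or transport problem. Our bias update is that of Wang et al. (2024a), with the load error in place of its sign. It is also the semi-discrete transport algorithm of Genevay et al. (2016). Balancing has been used in EM (Mena et al., 2020) and in subspace clustering (Lim et al., 2020). Chen et al. (2022) and Candocia et al. (2026) study MoE training in other settings.

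## 3 Preliminaries

Let $X\sim p_0$ on $\mathbb R^D$. After rescaling, the forward process at a fixed time is
$$Y=X+\gamma W,\qquad W\sim\mathcal N(0,I),$$
and we write $p_\gamma$ for the law of $Y$. A denoiser $F$ has loss $\mathcal R(F)=\mathbb E|F(Y)-X|^2$, and $\mathcal R^*$ is the Bayes risk. For $\gamma>0$, Tweedie's formula gives the score matching error
$$\mathcal L_{\rm SM}(F):=\mathbb E\Big|\frac{F(Y)-Y}{\gamma^2}-\nabla\log p_\gamma(Y)\Big|^2=\frac{\mathcal R(F)-\mathcal R^*}{\gamma^4}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathsf I$ for mutual information. The letter $C$ denotes absolute constants that may differ between occurrences. In hypotheses, they are taken sufficiently large.

### 3.1 Multi-Modal Data on Unknown Manifolds

**Assumption 3.1.** We have $X=\mu_Z+\xi$, where the hidden label $Z$ takes at most $k$ values, with probabilities $\pi_a>0$. For every label $a$ and vector $v$,
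$$|\mu_a|\le R,\qquad \mathbb E[e^{\langle v,\xi\rangle}\mid Z=a]\le e^{|v|^2/2},\qquad \mathbb E[e^{|\xi|^2/4}\mid Z=a]\le e^{d}.$$

The assumption holds if each mode has mean of norm at most $R$ and is a 1-Lipschitz image of $G\sim\mathcal N(0,I_m)$, with $m\le d$. The second condition is then Gaussian concentration, and the third follows from $|\xi|^2\le|G|^2+m$. So each mode may have its own nonlinear decoder.

By *MoLR-MoG data* we mean the case in which mode $a$ is $\mathcal N(\mu_a,\Sigma_a)$, with $\Sigma_a\preceq I$ and $\operatorname{rank}\Sigma_a\le d$. This contains the model of Yang et al. (2026), with $k$ the total number of modes. The condition $\Sigma_a\preceq I$ fixes the unit of length.

### 3.2 The MoE Denoiser and Its Training

Draw keys $x_1,\dots,x_M$ independently from $p_0$ and fix $\lambda>0$. The network is
$$F_{b,\theta}(y)=\sum_{j=1}^M r^b_j(y)\,(A_jy+c_j),\qquad r_j^b(y)=\frac{e^{b_j+\lambda\langle x_j,y\rangle}}{\sum_l e^{b_l+\lambda\langle x_l,y\rangle}}.$$
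The experts $\theta=(A_j,c_j)_{j\le M}$ range over $\Theta=\{\|A_j\|_F^2\le d,\ |c_j|\le R\text{ for all }j\}$.

**Algorithm.** Start from $b^1=0$ and any $\theta^1\in\Theta$. For $t=1,\dots,T$, draw a fresh pair $(X_t,Y_t)$ and set
$$b_j^{t+1}=b_j^t-T^{-1/2}\big(r_j^{b^t}(Y_t)-1/M\big),$$
$$\theta^{t+1}=\mathrm{Proj}_\Theta\big[\theta^t-T^{-1/2}\nabla_\theta|F_{b^t,\theta^t}(Y_t)-X_t|^2\big].$$
Return a uniformly random iterate $\hat F=F_{\hat b,\hat\theta}$. The algorithm uses $M+T$ unlabeled samples and $O(TMD^2)$ operations.

We compare it with
$$\mathrm{OPT}_k=\min\ \mathbb E\min_{i\le k}|\bar A_iY+\bar c_i-X|^2,$$
where the outer minimum is over $\|\bar A_i\|\le1$, $\|\bar A_i\|_F^2\le d$ and $|\bar c_i|\le R$. This benchmark selects an expert after seeing the clean sample, so no rule for selecting one of $k$ such experts does better.

Throughout, let
$$h=\log(ek),\qquad s^2=1+\gamma^2,\qquad B=\max\{2,k,D,d,R,\gamma,\lambda\}.$$

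## 4 Escape the Curse of Dimensionality With Balanced Routing

For any keys, there are biases $b^*$ whose router $r^*$ gives every expert load exactly $1/M$ (Lemma B.1). Draw the keys, an independent input $(Z,\xi,W)$, and an index $J\sim r^*(Y)$. Write the selected key as $X'=x_J=\mu_{Z'}+\xi'$, and let $\Delta=\mu_Z-\mu_{Z'}$.

For $0<\varepsilon\le1/4$ and $\gamma\ge0$, we use the parameters
$$L=\frac h{\varepsilon^2},\qquad d\ge L\max\{\varepsilon^{-2},s^2\},\qquad \lambda=\frac1s\sqrt{\frac Ld},\qquad M\ge B^Ce^{12L}.\tag{P}$$
Since $d$ is only an upper bound, it can always be enlarged to satisfy (P).

**Theorem 4.1 (Conservation of Quadratic Statistics).** Under Assumption 3.1 and (P), we have $\mathbb E|\Delta|^2\le Ch/\lambda$. Moreover, for any fixed family of at most $k^2$ symmetric matrices with $\|H_i\|\le1$, and any random index $\iota$,
$$\mathbb E\big[\xi'^\top H_\iota\xi'-\xi^\top H_\iota\xi\big]\le\frac C\lambda\Big(\sqrt{h\,\mathbb E\|H_\iota\|_F^2}+h\Big).$$

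The index may depend on both the input and the key. For $\gamma\le1$ and matrices of rank at most $d$, the right side is $O(\varepsilon d)$. Thus an input and its key have almost the same energy in each of the unknown subspaces.

*Proof Overview.* The balanced router maximizes $\lambda\mathbb E\langle X',Y\rangle$ minus mutual information. The keys can simulate the best coupling within each mode, because that coupling has only $O(L)$ information. Next, the kernel $e^{\lambda\langle x,x'\rangle}$ is an $L^2$ inner product of Gaussian bumps. Applying Cauchy–Schwarz after a linear change of variables shows that a coupling loses value whenever it changes a quadratic form. A nearly optimal coupling therefore changes these forms very little. Appendix B gives the proof.

## 5 Global Convergence Guarantee

### 5.1 General Modes Without Separation

**Theorem 5.1 (Global Convergence).** Under Assumption 3.1 and (P), if $T\ge M^C$, then
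$$\mathbb E\,\mathcal R(\hat F)\le\mathrm{OPT}_k+C\varepsilon d.$$
In particular, $B^{O(1)}(ek)^{O(1/\varepsilon^2)}$ experts, samples and operations suffice.

*Proof Overview.* Give each key the benchmark expert that suits it best. An expert's loss is quadratic in the sample, so by Theorem 4.1 that expert also suits the inputs routed to the key. The bias update is SGD on a convex function, and for fixed gates the loss is convex in the experts. A regret bound then compares the algorithm with this assignment. Appendix C gives the proof.

For MoLR-MoG data and $\gamma>0$, the experts
$$F_a^\circ(y)=\mu_a+\Sigma_a(\Sigma_a+\gamma^2I)^{-1}(y-\mu_a)$$
are admissible, and $F_Z^\circ(Y)=\mathbb E[X\mid Y,Z]$. Hence $\mathrm{OPT}_k\le\mathbb E|F_Z^\circ(Y)-X|^2\le\mathcal R^*$, which gives the following.

**Corollary 5.2.** For MoLR-MoG data and $\gamma>0$, under the conditions of Theorem 5.1, $\mathbb E\,\mathcal L_{\rm SM}(\hat F)\le C\varepsilon d/\gamma^4$. No minimum weight, separation or condition on subspace angles is needed.

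**Remark 5.3 (The Scale of the Error).** If every $\Sigma_a$ is a projection of rank $d$, then $\mathcal R^*\ge d\gamma^2/(1+\gamma^2)$. At a fixed noise level, the loss is then at most $1+O(\varepsilon)$ times the Bayes risk. Some limit on accuracy is expected in general: small total score error is cryptographically hard to achieve for Gaussian pancake mixtures (Song, 2024).

### 5.2 Vanishing Error for MoLR-MoG Data

**Theorem 5.4.** Consider MoLR-MoG data and $\gamma,\eta\in(0,1]$. In each case below, $T\ge M^C$ gives $\mathbb E\,\mathcal R(\hat F)\le\mathcal R^*+\eta$.

**(a) Separated modes.** Let $\alpha\in(0,1]$, $L=C\alpha^{-1}\log(B/\eta)$ and $d\ge CL/\alpha^2$. Take $\lambda=\sqrt{L/d}/s$ and $M\ge(B/\eta)^Ce^{12L}$, and assume
$$\|\Sigma_a-\Sigma_{a'}\|_F^2+\lambda^{-1}|\mu_a-\mu_{a'}|^2\ge\alpha d\qquad\text{for all }a\ne a'.$$

**(b) Low-rank modes with arbitrary overlap.** Take $\lambda=\gamma^{-2}$ and $M\ge(B/\eta)^C(1+\gamma^{-2})^d$.

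Part (a) costs $(B/\eta)^{O(1/\alpha)}$. It covers standard Gaussians on $d$-dimensional subspaces through the origin whenever the average squared sine of their principal angles is at least $\alpha/2$. Two subspaces may therefore share most of their directions.

Part (b) is the easy regime, in which the router imitates the empirical posterior. It covers the rank-one modes in the optimization analysis of Yang et al. (2026), now with unknown subspaces and any initial experts. Its cost is exponential in $d$. Lowering $\lambda$ to the scale $d^{-1/2}$ is what removes this cost in our other results.

### 5.3 Generation

Run the bias update with $\gamma=0$. Using $T$ further samples, set
$$\hat m_j=\frac MT\sum_{t}r_j^{\hat b}(X_t)X_t,\qquad \hat S_j=\Big(\frac MT\sum_tr_j^{\hat b}(X_t)X_tX_t^\top-\hat m_j\hat m_j^\top\Big)_+,$$
where $(\cdot)_+$ is the positive semidefinite part. These estimate the mean and covariance of the data sent to expert $j$, which determine its best affine denoiser at every noise level. Let $\hat p=M^{-1}\sum_j\mathcal N(\hat m_j,\hat S_j)$.

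**Theorem 5.5.** For MoLR-MoG data, under (P) with $\gamma=0$ and $T\ge M^C$, we have $\mathbb E\,W_2^2(\hat p,p_0)\le C\varepsilon d$.

The noised versions of $\hat p$ have the closed-form MoG score used by Yang et al. (2026), and $\hat p$ can be sampled exactly.

## 6 Conclusion

Load balancing turns a router built from random training samples into one that respects unknown subspaces. As a result, SGD on the denoising loss approaches the global optimum at polynomial cost, for each fixed accuracy per latent coordinate. This holds without labels, separation, a warm start or Gaussian modes.

**Future work and limitation.** Our network is over-parameterized and its keys are frozen. We do not prove global convergence for the exactly parameterized network. The exponents are large, and we do not know whether $\varepsilon^{-2}$ is optimal. Theorem 5.1 measures error at the scale of the largest within-mode variance, so a relative guarantee at small noise needs $\varepsilon\ll\gamma^2$. For non-Gaussian modes, $\mathrm{OPT}_k$ may exceed the Bayes risk. Trained keys or deeper routers may improve these points.

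# Appendix

## A Auxiliary Results

For a pair $(U',U)$, let $\mathbb E_\otimes$ denote expectation under the product of its marginals. The Donsker–Varadhan inequality states that, for integrable $f$,
$$\mathbb Ef(U',U)\le\mathsf I(U';U)+\log\mathbb E_\otimes e^{f}.\tag{DV}$$

The next lemma is a standard selection bound; compare Russo and Zou (2016).

**Lemma A.1.** Suppose $\mathbb Ee^{\langle v,U\rangle}\le e^{|v|^2/2}$ for all $v$. Let $\iota\in[N]$ be any random index. For fixed vectors $v_i$ and symmetric matrices with $\|H_i\|\le1$:

1. $|\mathbb E\langle v_\iota,U\rangle|\le\sqrt{2\log N\cdot\mathbb E|v_\iota|^2}$.
2. $\mathbb E|H_\iota U|^2\le2\,\mathbb E\|H_\iota\|_F^2+4\log N$.
3. If $U\sim\mathcal N(0,\Sigma_Z)$ given $Z$, with $\Sigma_Z\preceq I$, then
$$|\mathbb E[U^\top H_\iota U-\langle H_\iota,\Sigma_Z\rangle]|\le C\big(\sqrt{\log N\cdot\mathbb E\|H_\iota\|_F^2}+\log N\big).$$

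*Proof.* If $\mathbb Ee^{f_i}\le1$ for every $i$, Jensen's inequality gives $\mathbb Ef_\iota\le\log N$.

For 1, take $f_i=t\langle v_i,U\rangle-t^2|v_i|^2/2$ and optimize $t$.

For 2, take $f_i=|H_iU|^2/4-\|H_i\|_F^2/2$. This is allowed because, for an independent standard Gaussian $g$,
$$\mathbb Ee^{|HU|^2/4}=\mathbb Ee^{\langle Hg,U\rangle/\sqrt2}\le\det(I-H^2/2)^{-1/2}\le e^{\|H\|_F^2/2}.$$

For 3, take $f_i=t(U^\top H_iU-\langle H_i,\Sigma_Z\rangle)-2t^2\|H_i\|_F^2$ and optimize over $|t|\le1/4$. This is allowed because $-u-\frac12\log(1-2u)\le2u^2$ for $|u|\le1/4$. ∎

**Fact A.2 (Csiszár, 1975; Nutz, 2022, Section 4).** Let $P',P$ have finite second moments, and define
$$\mathcal E(P',P)=\max\{\lambda\mathbb E\langle U',U\rangle-\mathsf I(U';U):\ U'\sim P',\ U\sim P\}.$$
The maximizing coupling is unique. It is characterized by having a density $e^{\phi(u')+\psi(u)+\lambda\langle u',u\rangle}$ with respect to $P'\otimes P$. The potentials $\phi,\psi$ are integrable, and unique up to adding opposite constants.

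It follows that $\mathbb E\phi+\mathbb E\psi=-\mathcal E(P',P)$, and that we may take $\phi=\psi$ when $P'=P$. The independent coupling shows that $\mathcal E\ge0$.

The next inequality expresses the unitarity of the squeezing operators of phase-space analysis (Folland, 1989). We prove it directly.

**Lemma A.3.** Let $\nu,\nu'$ be positive measures with $\iint e^{\lambda\langle x,y\rangle}d\nu\,d\nu=\iint e^{\lambda\langle x,y\rangle}d\nu'd\nu'=1$. For symmetric $S$ with $\|S\|<1$, let
$$g_S(x,x')=\tfrac\lambda2\big(x'^\top Sx'-x^\top Sx\big)-\lambda x^\top\big(I-\sqrt{I-S^2}\big)x'+\tfrac14\log\det(I-S^2).$$
Then $\iint e^{\lambda\langle x,x'\rangle+g_S(x,x')}d\nu(x)\,d\nu'(x')\le1$.

*Proof.* Rescale so that $\lambda=1$, and put
$$f_\nu(z)=(2/\pi)^{D/4}\int e^{-|z-x|^2+|x|^2/2}\,d\nu(x).$$
Let $Q=(I-S)^{1/2}$ and $Q'=(I+S)^{1/2}$. Since $Q^2+Q'^2=2I$, Tonelli's theorem and a Gaussian integral give
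$$\int f_\nu(Qz)f_{\nu'}(Q'z)\,dz=\iint e^{(|Qx+Q'x'|^2-|x|^2-|x'|^2)/2}\,d\nu\,d\nu'.$$
The exponent equals $x^\top\sqrt{I-S^2}\,x'+\frac12(x'^\top Sx'-x^\top Sx)$. Taking $S=0$ and equal measures shows that $f_\nu$ and $f_{\nu'}$ have unit $L^2$ norm. By Cauchy–Schwarz, the left side is at most $(\det Q\det Q')^{-1/2}=\det(I-S^2)^{-1/4}$. ∎

## B Analysis of the Balanced Router

### B.1 The Balanced Biases

For fixed keys, define the convex function
$$\Psi(b)=\mathbb E_Y\log\sum_je^{b_j+\lambda\langle x_j,Y\rangle}-\frac1M\sum_jb_j.$$

**Lemma B.1.** The function $\Psi$ has a minimizer $b^*$ with $\sum_jb_j^*=0$, and $\mathbb E|b^*|^2\le(MB)^C$ over the keys. Its router satisfies $\mathbb E_Yr_j^*(Y)=1/M$ and
$$\Psi(b)-\Psi(b^*)=\mathbb E_Y\mathrm{KL}\big(r^*(Y)\,\|\,r^b(Y)\big).\tag{1}$$
For fixed keys, every coupling of a uniform index $J$ with $Y\sim p_\gamma$ satisfies
$$\lambda\mathbb E\langle x_J,Y\rangle-\mathsf I(J;Y)\le\Psi(b^*)-\log M,\tag{2}$$
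with equality for $J\sim r^*(Y)$.

*Proof.* Adding a constant to all biases does not change $\Psi$, so assume $\sum_jb_j=0$. Let $\Lambda=\lambda\mathbb E_Y\max_j|\langle x_j,Y\rangle|$. Then $\Psi(b)\ge\max_jb_j-\Lambda$ and $\Psi(0)\le\log M+\Lambda$. So $\Psi(b)\le\Psi(0)$ implies $|b|\le2M(\log M+2\Lambda)$. This gives existence and the norm bound.

The equation $\nabla\Psi(b^*)=0$ is the balance condition. Expanding the divergence and using balance gives (1). Finally, every probability vector $r$ satisfies
$$\sum_jr_j\big(b_j^*+\lambda\langle x_j,y\rangle-\log r_j\big)\le\log\sum_je^{b_j^*+\lambda\langle x_j,y\rangle},$$
with equality at $r^*(y)$. Apply this to the conditional law of $J$ given $Y=y$, and average, to get (2). ∎

Let $\mathcal K$ denote the keys together with their hidden labels $Z_j$. For the balanced router, $J$ is uniform given $\mathcal K$. Hence **$(Z',\xi')$ has the same law as $(Z,\xi)$**. Put $\mathcal I=\mathsf I(J;Y\mid\mathcal K)$. The input is independent of $\mathcal K$ and affects $J$ only through $Y$, so
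$$\mathsf I(Z',\xi';Z,\xi,W)\le\mathsf I(\mathcal K,J;Z,\xi,W)=\mathcal I.$$
We may therefore use $\mathcal I$ in (DV) for the pair consisting of the key and the input.

### B.2 A Lower Bound on the Value of the Router

The next lemma is a soft-covering argument; see Cuff (2013).

**Lemma B.2.** Let $K$ be a coupling of $p_0$ and $p_\gamma$, with density $\kappa$ relative to their product. Let $\mathsf I_K$ be its mutual information, and suppose $\mathbb E_\otimes\kappa^2\le\chi$. Then the balanced router satisfies
$$\lambda\mathbb E\langle X',Y\rangle-\mathcal I\ge\lambda\int\langle x,y\rangle\,dK-\mathsf I_K-\rho,\qquad\rho:=CB^4(\chi/M)^{1/4}.$$

*Proof.* By (2), it suffices to construct one coupling for each set of keys whose average value is this large. Draw $J$ uniformly and $\tilde Y\sim K(\cdot\mid x_J)$. Averaged over the keys, $(x_J,\tilde Y)$ has law $K$.

Given the keys, $\tilde Y$ has density $\bar\kappa(y)=M^{-1}\sum_j\kappa(x_j,y)$ relative to $p_\gamma$. This is an average of independent terms with mean one, so $\mathbb E|\bar\kappa-1|\le\sqrt{\chi/M}$. Use a maximal coupling to turn $\tilde Y$ into $Y\sim p_\gamma$, with no further use of $J$. Then $\Pr(Y\ne\tilde Y)\le\sqrt{\chi/M}$, and
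$$\mathsf I(J;Y\mid\mathcal K)\le\mathsf I(J;\tilde Y\mid\mathcal K)\le\mathbb E\,\mathrm{KL}\big(K(\cdot\mid x_J)\,\|\,p_\gamma\big)=\mathsf I_K.$$
By Hölder's inequality,
$$\lambda\mathbb E|\langle x_J,Y-\tilde Y\rangle|\le2\lambda\|X\|_{L^4}\|Y\|_{L^4}(\chi/M)^{1/4}\le\rho.\qquad∎$$

Let $V=\xi+\gamma W$. Let $P_a$ and $P_a^\gamma$ be the laws of $\xi$ and $V$ given $Z=a$, and put $\mathcal E_a=\mathcal E(P_a,P_a^\gamma)$.

For the next two lemmas, assume only that $\lambda=\sqrt{L/d}/s$ and $\lambda s\le1/4$. For independent $\xi'$ and $V$ from any modes, Assumption 3.1 and Jensen's inequality give
$$\mathbb E_\otimes e^{t\lambda\langle\xi',V\rangle}\le\mathbb Ee^{t^2\lambda^2s^2|\xi'|^2/2}\le e^{2t^2L}\qquad(0\le t\le2).\tag{3}$$
The same bound holds with $\xi$ in place of $V$.

**Lemma B.3.** Let $\mathrm{Ent}(Z)$ be the entropy of the label, and define $\rho$ using $\chi=ke^{12L}$. Then
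$$\lambda\mathbb E\big[\langle\xi',V\rangle+\langle\Delta,\xi'-V\rangle-\tfrac12|\Delta|^2\big]-\mathcal I\ge\sum_a\pi_a\mathcal E_a-\mathrm{Ent}(Z)-\rho.$$

*Proof.* Let $\kappa_a=e^{\phi+\psi+\lambda\langle\xi',V\rangle}$ be the optimal density for $\mathcal E_a$. It integrates to one in each variable, and both variables are centered. Jensen's inequality gives $\phi\le-\mathbb E\psi$ and $\psi\le-\mathbb E\phi$. Hence $\phi+\psi\le\mathcal E_a\le2L$, where the last step uses (DV) and (3). By (3) again, $\mathbb E_\otimes\kappa_a^2\le e^{12L}$.

Couple a key and an input by giving them the same label $a$ and using $\kappa_a$ for their residuals. The labeled pair has density $\mathbf 1\{a=a'\}\kappa_a/\pi_a$, whose second moment is at most $ke^{12L}$. Its value, meaning $\lambda$ times the expected inner product minus the information, is
$$\lambda\mathbb E|\mu_Z|^2+\sum_a\pi_a\mathcal E_a-\mathrm{Ent}(Z).$$
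Forgetting the labels increases neither the information nor the second moment, so Lemma B.2 applies.

For the balanced router, equality of the marginals and $\mathbb E[\xi\mid Z]=0$ give
$$\mathbb E\langle X',Y\rangle=\mathbb E|\mu_Z|^2+\mathbb E\big[\langle\xi',V\rangle+\langle\Delta,\xi'-V\rangle-\tfrac12|\Delta|^2\big].$$
Substituting this into Lemma B.2 proves the claim. ∎

**Lemma B.4.** With $\tau=\lambda\gamma$,
$$\mathcal E_a\ge\mathcal E(P_a,P_a)+\tfrac12\tau^2\,\mathbb E_{P_a}|\xi|^2-20\tau^2L.$$

*Proof.* In this proof, let $(\xi',\xi)$ be optimal for $\mathcal E(P_a,P_a)$, with information $I_0$. Nonnegativity of the value, (DV) and (3) give $2I_0\le2\lambda\mathbb E\langle\xi',\xi\rangle\le I_0+8L$. So $I_0\le8L$.

Let $\tilde W=\tau\xi'+W_0$, where $W_0$ is an independent standard Gaussian. Since $\mathbb E|\xi'|^2\le4d$ and $\tau^2d\le L$,
$$I_1:=\mathsf I(\xi';\xi,\tilde W)\le I_0+\tfrac12\tau^2\mathbb E|\xi'|^2\le10L.$$
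Put $m=\mathbb E[\xi'\mid\xi,\tilde W]$. Applying (DV) to $\langle m,\xi'\rangle-|m|^2/2$ gives $\mathbb E|m|^2\le2I_1\le20L$.

Let $\xi''$ be a conditionally independent copy of $\xi'$ given $(\xi,\tilde W)$, and set $W=\tilde W-\tau\xi''$. Then $(\xi,W)$ has the law of $(\xi,W_0)$, so $V=\xi+\gamma W$ has law $P_a^\gamma$. Data processing gives $\mathsf I(\xi';V)\le I_1$. Also,
$$\lambda\mathbb E\langle\xi',V\rangle=\lambda\mathbb E\langle\xi',\xi\rangle+\tau^2\big(\mathbb E|\xi'|^2-\mathbb E|m|^2\big).$$
Subtracting $I_0+\frac12\tau^2\mathbb E|\xi'|^2$ proves the lemma. ∎

### B.3 Proof of Theorem 4.1

Condition (P) implies $\rho\le1$ and
$$\lambda s\le\varepsilon,\qquad\lambda s^2\le1,\qquad\tau^2L\le h,\qquad s^2h\le\varepsilon^2d,\qquad h/\lambda\le\varepsilon^2d.\tag{4}$$
By Lemma A.1(1), with index $(Z,Z')$,
$$\mathbb E\langle\Delta,\xi'-V\rangle\le4s\sqrt{h\,\mathbb E|\Delta|^2}\le\tfrac14\mathbb E|\Delta|^2+16s^2h.$$

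Let $\phi_a$ be the symmetric potential for $\mathcal E(P_a,P_a)$, so that $2\mathbb E_{P_a}\phi_a=-\mathcal E(P_a,P_a)$. Define
$$f=\phi_{Z'}(\xi')+\phi_Z(\xi)+\lambda\langle\xi',V\rangle-\tfrac12\tau^2|\xi'|^2.$$
Lemmas B.3 and B.4, the last inequality and (4) give
$$\mathcal I-\mathbb Ef+\tfrac\lambda4\mathbb E|\Delta|^2\le Ch.\tag{5}$$

Under the product law, integrating out $W$ removes the factor $e^{\tau\langle\xi',W\rangle-\tau^2|\xi'|^2/2}$ from $e^f$. The measures $e^{\phi_a}P_a$ satisfy the hypothesis of Lemma A.3. Applying that lemma to each pair of labels gives $\mathbb E_\otimes e^{f+g_S(\xi,\xi')}\le1$.

So, for at most $k^2$ matrices $S_i$, (DV) gives $\mathbb E[f+\max_ig_{S_i}]\le\mathcal I+2h$. Together with (5),
$$\mathbb E\max_ig_{S_i}(\xi,\xi')+\tfrac\lambda4\mathbb E|\Delta|^2\le Ch.\tag{6}$$
Taking $S_i=0$ proves the bound on $\Delta$.

Now take $S_i=tH_i$, with $0<t\le1/2$. Since $0\preceq I-\sqrt{I-S^2}\preceq S^2$, for $\|S\|\le1/2$ we have
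$$g_S(\xi,\xi')\ge\tfrac\lambda2(\xi'^\top S\xi'-\xi^\top S\xi)-\tfrac\lambda2\big(|S\xi|^2+|S\xi'|^2\big)-\tfrac12\|S\|_F^2.$$
Write $\Phi=\mathbb E\|H_\iota\|_F^2$. By (6), Lemma A.1(2) and $\lambda\le1$,
$$\tfrac{\lambda t}2\,\mathbb E[\xi'^\top H_\iota\xi'-\xi^\top H_\iota\xi]\le Ch+Ct^2(\Phi+h).$$
Choosing $t=\frac12\sqrt{h/(\Phi+h)}$ completes the proof. ∎

We record one more consequence. By (DV) and (3), $\mathbb Ef\le\lambda\mathbb E\langle\xi',V\rangle\le\mathcal I/2+4L$. So (5) gives
$$\mathcal I\le CL.\tag{7}$$
Using (DV) and (3) once more, $\mathbb E\langle\xi',\xi\rangle\le Cs\sqrt{Ld}$. In this sense the key and the input are almost orthogonal.

## C Global Convergence

### C.1 The Optimization Error

**Lemma C.1.** Under Assumption 3.1, $\mathbb E|r^{\hat b}(Y)-r^*(Y)|_1^2\le(MB)^CT^{-1/2}$. Moreover, for every $\theta^*\in\Theta$ that depends only on $\mathcal K$,
$$\mathbb E\mathcal R(\hat F)\le\mathbb E\mathcal R(F_{b^*,\theta^*})+(MB)^CT^{-1/4}.$$

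*Proof.* Consider projected gradient descent with step $T^{-1/2}$ on convex functions $f_t$. Every feasible $u$ satisfies (Zinkevich, 2003)
$$\frac1T\sum_t\big[f_t(u^t)-f_t(u)\big]\le\frac{|u^1-u|^2+T^{-1}\sum_t|\nabla f_t(u^t)|^2}{2\sqrt T}.\tag{8}$$
The bias update is this method applied to the integrand of $\Psi$, whose gradients have norm at most one. Thus $\mathbb E[\Psi(\hat b)-\Psi(b^*)]\le(MB)^CT^{-1/2}$. Equation (1) and Pinsker's inequality give the first claim.

Let $\Gamma=\sqrt d\,|Y|+R+|X|$. Every admissible expert has error at most $\Gamma$, and $\mathbb E\Gamma^4\le B^C$. Changing the gates from $r$ to $r'$ therefore changes the squared error by at most
$$2\Gamma^2|r-r'|_1.\tag{9}$$

The functions $f_t(\theta)=|F_{b^t,\theta}(Y_t)-X_t|^2$ are convex. Their squared gradient norms are at most $4\Gamma_t^2(|Y_t|^2+1)$, and $|\theta^1-\theta^*|^2\le4M(d+R^2)$. The sample $(X_t,Y_t)$ is independent of $(\mathcal K,b^t,\theta^t)$. Taking expectations in (8) gives
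$$\mathbb E\mathcal R(\hat F)\le\mathbb E\mathcal R(F_{\hat b,\theta^*})+(MB)^CT^{-1/2}.$$
Finally, replace $\hat b$ by $b^*$ using (9), Cauchy–Schwarz and the first claim. ∎

### C.2 Proof of Theorem 5.1

Let the experts $\bar F_i(y)=\bar A_iy+\bar c_i$ attain $\mathrm{OPT}_k$. The constant experts $\mu_a$ show that $\mathrm{OPT}_k\le4d$. Put $G_i=\bar A_i-I$ and
$$\ell_i(x)=\mathbb E\big[|\bar F_i(Y)-X|^2\mid X=x\big]=|G_ix+\bar c_i|^2+\gamma^2\|\bar A_i\|_F^2.$$

**Removing the noise.** Given $X$, the quantity $|\bar F_i(Y)-X|$ is $\gamma$-Lipschitz in $W$. Its variance is at most $\gamma^2$, so its mean is within $\gamma$ of $\sqrt{\ell_i(X)}$. Gaussian concentration and (4) give
$$\|\zeta\|_{L^2}\le C\gamma\sqrt h\le C\varepsilon\sqrt d,\qquad\zeta:=\max_i\Big||\bar F_i(Y)-X|-\sqrt{\ell_i(X)}\Big|.$$

**Choosing the experts.** Let $i(x)$ minimize $\ell_i(x)$, and let $\theta^*$ assign $\bar F_{i(x_j)}$ to key $j$. Put $\iota=i(X')$. By Jensen's inequality,
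$$\mathbb E\mathcal R(F_{b^*,\theta^*})\le\mathbb E|\bar F_\iota(Y)-X|^2.\tag{10}$$
Since $X'$ has the law of $X$,
$$\mathbb E\ell_\iota(X')=\mathbb E\min_i\ell_i(X)\le\big(\sqrt{\mathrm{OPT}_k}+\|\zeta\|_{L^2}\big)^2\le\mathrm{OPT}_k+C\varepsilon d.\tag{11}$$
In particular, $\gamma^2\mathbb E\|\bar A_\iota\|_F^2\le Cd$. Together with $\|\bar A_i\|_F^2\le d$, this gives $\mathbb E\|\bar A_\iota\|_F^2\le Cd/s^2$.

Let $w=G_\iota\mu_{Z'}+\bar c_\iota$. Then $|w|\le\sqrt{\ell_\iota(X')}+2|\xi'|$, so $\mathbb E|w|^2\le Cd$.

**Passing from the key to the input.** Let
$$H_i=I-G_i^\top G_i=\bar A_i+\bar A_i^\top-\bar A_i^\top\bar A_i.$$
Then $\|H_i\|\le3$ and $\|H_i\|_F\le3\|\bar A_i\|_F$. Since $\mathbb E|\xi|^2=\mathbb E|\xi'|^2$,
$$\mathbb E\ell_\iota(\mu_{Z'}+\xi)-\mathbb E\ell_\iota(X')=2\mathbb E\langle G_\iota^\top w,\xi-\xi'\rangle+\mathbb E[\xi'^\top H_\iota\xi'-\xi^\top H_\iota\xi].$$
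By Lemma A.1(1), with index $(\iota,Z')$, the first term is at most $C\sqrt{hd}\le C\varepsilon d$. By Theorem 4.1, applied to $H_i/3$, the second is at most
$$C\Big(\frac{\sqrt{hd}}{\lambda s}+\frac h\lambda\Big)\le C\varepsilon d.$$

Finally, $X=\mu_{Z'}+\xi+\Delta$, and each $\sqrt{\ell_i}$ is 2-Lipschitz. Theorem 4.1 and (4) give $\|\Delta\|_{L^2}\le C\varepsilon\sqrt d$. Combining these bounds with (11),
$$\|\bar F_\iota(Y)-X\|_{L^2}\le\sqrt{\mathbb E\ell_\iota(\mu_{Z'}+\xi)}+2\|\Delta\|_{L^2}+\|\zeta\|_{L^2}\le\sqrt{\mathrm{OPT}_k+C\varepsilon d}+C\varepsilon\sqrt d.$$
Square this, and apply (10) and Lemma C.1. For $T\ge M^C$, the optimization error is at most $1\le\varepsilon d$. ∎

## D Proof of Theorem 5.4

In both cases, let $\theta^*$ assign $F^\circ_{Z_j}$ to key $j$. By Lemma C.1, it suffices to prove that $\mathbb E\mathcal R(F_{b^*,\theta^*})\le\mathcal R^*+\eta/2$.

### D.1 Separated Modes

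Put $\beta=\lambda s=\sqrt{L/d}$. By hypothesis, $\beta$ is at most a small constant times $\alpha$.

**The potentials.** Work in an eigenbasis of $\Sigma_a$. For each eigenvalue $\sigma>0$, let $g'$ and $g$ be the standardized coordinates of $\xi'$ and $V$, and let $u=\lambda\sqrt{\sigma(\sigma+\gamma^2)}\le\beta$. Couple them as Gaussians with correlation $\varrho\in(0,1)$, where $\varrho/(1-\varrho^2)=u$. The log density relative to the product is
$$\text{const}+ugg'-\tfrac12u\varrho\,(g^2+g'^2).$$
By Fact A.2, the product of these couplings is optimal for $\mathcal E_a$. So each of its potentials $\phi_a,\psi_a$ is a constant minus a sum of at most $d$ terms $\frac12u\varrho g^2$, with $u\varrho\le\beta^2$. Since $\log\mathbb Ee^{-t(g^2-1)/2}\le t^2/4$ for $t\ge0$,
$$\log\|e^{\phi_a-\mathbb E\phi_a}\|_{L^q}\le q\beta^4d/4,\tag{12}$$
and likewise for $\psi_a$.

Using correlation $u$ instead of $\varrho$ shows that $\mathcal E_a\ge\sum(u^2/2-u^4)$. We may therefore normalize the potentials so that
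$$\mathbb E\psi_a=-\tfrac{\lambda^2}4\|\Sigma_a\|_F^2,\qquad\mathbb E\phi_a\le-\tfrac{\lambda^2}4\|\Sigma_a\|_F^2-\tfrac{\lambda^2\gamma^2}2\operatorname{tr}\Sigma_a+\beta^2L.\tag{13}$$

**Pairs of different modes.** Define
$$f=\phi_{Z'}(\xi')+\psi_Z(V)+\lambda\langle\Delta,\xi'-V\rangle+\lambda\langle\xi',V\rangle-\tfrac\lambda2|\Delta|^2,$$
and let $\omega_{aa'}=\mathbb E_\otimes[e^f\mid Z=a,Z'=a']$. Then $\omega_{aa}=1$.

For $a\ne a'$, apply Hölder's inequality to the first four terms with exponents $q,q,q,p$, where $q=1/(8\beta)$ and $p=1/(1-24\beta)$. Gaussian integration and $s^2\le2$ give
$$\log\|e^{\lambda\langle\Delta,\xi'-V\rangle}\|_{L^q}\le q\beta^2|\Delta|^2\le\tfrac\lambda4|\Delta|^2,$$
$$\log\|e^{\lambda\langle\xi',V\rangle}\|_{L^p}=-\tfrac1{2p}\log\det\big(I-p^2\lambda^2\Sigma_{a'}(\Sigma_a+\gamma^2I)\big)\le\tfrac{\lambda^2}2\langle\Sigma_{a'},\Sigma_a+\gamma^2I\rangle+C\beta L.$$
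Adding (12) and (13), and using the separation condition,
$$\log\omega_{aa'}\le-\tfrac{\lambda^2}4\|\Sigma_a-\Sigma_{a'}\|_F^2-\tfrac\lambda4|\Delta|^2+C\beta L\le-\alpha L/16.$$

**The routing error.** Let $\tilde f=f-\frac12\log(\pi_Z\pi_{Z'})$. Lemma B.3 says that $\mathbb E\tilde f\ge\mathcal I-\rho$. Applying (DV) to $\tilde f+\mathbf 1\{Z\ne Z'\}$ gives
$$\Pr(Z\ne Z')\le\rho+\log\Big(1+e\sum_{a\ne a'}\sqrt{\pi_a\pi_{a'}}\,\omega_{aa'}\Big)\le\rho+ek\,e^{-\alpha L/16}.$$
By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\mathcal R(F_{b^*,\theta^*})\le\mathbb E|F^\circ_{Z'}(Y)-X|^2\le\mathcal R^*+\sqrt{\mathbb E\Gamma^4\cdot\Pr(Z\ne Z')}.$$
Our choices of $L$ and $M$ make the last term at most $\eta/2$. ∎

### D.2 Low-Rank Modes

Let $K$ be the joint law of $(X,Y)$. Since $\lambda=\gamma^{-2}$, its density has the form $\kappa=e^{\phi(x)+\psi(y)+\lambda\langle x,y\rangle}$, with $\phi(x)=-\lambda|x|^2/2$. Bounding $p_\gamma$ below by each weighted mode and computing a Gaussian integral gives
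$$\mathbb E_\otimes\kappa^2=\mathbb E_K\kappa\le\sum_a\det(I+\Sigma_a/\gamma^2)\le k(1+\gamma^{-2})^d=:\chi.$$

Set $b_j^0=\phi(x_j)$ and $\bar\kappa=M^{-1}\sum_j\kappa(x_j,\cdot)$. Since $\mathbb E\log\bar\kappa(Y)\le0$,
$$\mathbb E\Psi(b^0)-\log M\le-\mathbb E\phi-\mathbb E\psi=\lambda\int\langle x,y\rangle\,dK-\mathsf I_K.$$
Lemma B.2 and the equality case of (2) now give $\mathbb E[\Psi(b^0)-\Psi(b^*)]\le\rho$. By (1) and Pinsker's inequality, $\mathbb E|r^*-r^{b^0}|_1^2\le2\rho$.

Let $w_a(y)=\Pr(Z=a\mid Y=y)$. The variable $\bar\kappa_a(y)=M^{-1}\sum_{j:Z_j=a}\kappa(x_j,y)$ has mean $w_a(y)$, and $\mathbb E\sum_a(\bar\kappa_a-w_a)^2\le\chi/M$. The router $r^{b^0}$ gives mode $a$ total weight $\hat w_a=\bar\kappa_a/\bar\kappa$. Normalization at most doubles the $\ell_1$ error, so $\mathbb E|\hat w-w|_1^2\le4k\chi/M$.

The Bayes denoiser is $\sum_aw_aF_a^\circ$. Applying (9) twice gives
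$$\mathbb E\mathcal R(F_{b^*,\theta^*})\le\mathcal R^*+B^C\big(\sqrt\rho+\sqrt{k\chi/M}\big)\le\mathcal R^*+\eta/2.\qquad∎$$

## E Proof of Theorem 5.5

We use three known facts.

- **Powers and Størmer (1970).** For positive semidefinite matrices, $\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_*$, where $\|\cdot\|_*$ is the trace norm. Hence $W_2^2(\mathcal N(m,S),\mathcal N(m',S'))\le|m-m'|^2+\|S-S'\|_*$.
- **Gelbrich (1990).** Replacing two laws by Gaussians with the same means and covariances does not increase their $W_2$ distance.
- **Talagrand (1996).** If $N$ is Gaussian with covariance at most $I$, then $W_2^2(q,N)\le2\,\mathrm{KL}(q\|N)$ for every law $q$.

**The key's mode is close to the input's mode.** Write $N_a=\mathcal N(\mu_a,\Sigma_a)$ and $\Phi=\mathbb E\|\Sigma_{Z'}-\Sigma_Z\|_F^2$. Apply Theorem 4.1 and Lemma A.1(3) to $H_{(a,a')}=\Sigma_{a'}-\Sigma_a$, with index $(Z,Z')$. They give
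$$\Phi\le C\lambda^{-1}\big(\sqrt{h\Phi}+h\big),$$
so $\Phi\le Ch/\lambda^2=C\varepsilon^2d$. Each difference has rank at most $2d$. Therefore
$$\mathbb EW_2^2(N_Z,N_{Z'})\le\mathbb E|\Delta|^2+\sqrt{2d\,\Phi}\le C\varepsilon d.\tag{14}$$

**The exact experts.** Given $\mathcal K$, let $q_j$ be the law of $X$ conditional on $J=j$, with mean $m_j$ and covariance $S_j$. Let $q_{j,a}$ be its law conditional also on $Z=a$. Talagrand's inequality and (7) give
$$\mathbb EW_2^2(q_{J,Z},N_Z)\le2\,\mathsf I(X;J\mid Z,\mathcal K)\le2\mathcal I\le C\varepsilon^2d.$$
By convexity of $W_2^2$, the triangle inequality and (14), we get $\mathbb EW_2^2(q_J,N_{Z'})\le C\varepsilon d$. Gelbrich's inequality lets us replace $q_J$ by $\mathcal N(m_J,S_J)$. Another use of (14) gives
$$\mathbb EW_2^2\big(\mathcal N(m_J,S_J),N_Z\big)\le C\varepsilon d.$$
For each $\mathcal K$, the pair $(J,Z)$ couples the uniform weights with $\pi$. So $\bar p=M^{-1}\sum_j\mathcal N(m_j,S_j)$ satisfies $\mathbb EW_2^2(\bar p,p_0)\le C\varepsilon d$.

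**The estimated experts.** We have $m_j=M\,\mathbb E_X[r_j^*(X)X]$ and $S_j+m_jm_j^\top=M\,\mathbb E_X[r_j^*(X)XX^\top]$. By Lemma C.1, Cauchy–Schwarz and the variance of a sample mean, their empirical versions have mean squared error at most $(MB)^CT^{-1/2}$.

Also, $|m_j|\le M\,\mathbb E|X|$, the map $(\cdot)_+$ is a Frobenius contraction, and $\|\cdot\|_*\le\sqrt D\,\|\cdot\|_F$. The first fact now gives
$$\mathbb EW_2^2(\hat p,\bar p)\le(MB)^CT^{-1/4}\le1\le\varepsilon d.$$
The triangle inequality completes the proof. ∎
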